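\pdfoutput=1
\documentclass[conference]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\newcommand{\key}[1]{\textbf{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Mcl}{\mathcal{M}_Z}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\done}{\hfill$\square$\smallskip}

\begin{document}

\title{An Elementary Proof of the Optimality-Gap\\Bound for Calibrated Early Termination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A vector search that stops early saves work and may miss the exact answer.
Zhang, Li, Zheng and Sun gave a lower confidence bound on the cost of the best monotone stopping rule, valid at all risk levels together, and used it to certify that a calibrated rule is nearly optimal.
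Their proof relies on the integrality of an order polytope and on the empirical Bernstein inequality of Maurer and Pontil, which itself needs Bennett's inequality and a concentration theorem for self-bounding functions.
We give a self-contained proof, about one page long, that uses none of these.
Its only tail estimate is Markov's inequality, applied to a product of linear factors at the point where the product first reaches a given level.
The sample variance then comes out of an expansion of the logarithm and is never compared with the true variance.
The proof gives the theorem as stated, extends it to every class of stopping rules, and reduces both of its error terms.
\end{abstract}

\section{Introduction}
A graph search for nearest neighbors does not know when it has seen the whole answer.
A stopping rule therefore has a \emph{cost}, its mean number of visits, and a \emph{risk}, the probability that it stops too soon.
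Calibration on sample queries can hold the risk below a level $\varepsilon$.
To judge the calibrated rule, one must also know how cheap any rule with that risk could be.

Zhang, Li, Zheng and Sun~\cite{zhang2026} answer this question for rules that are monotone in a declared set of observations.
Their main theorem, the simultaneous lower bound~\cite[Thm.~4]{zhang2026}, turns one sample into a curve that, with high confidence, lies below the optimal cost at every $\varepsilon$.
Their optimality-gap guarantee~\cite[Cor.~1]{zhang2026} follows from it.

The printed proof is brief because it draws on two longer arguments.
First, it shows that cost and risk are affine on an order polytope with integral vertices, so that an optimal rule for the Lagrangian may be taken deterministic.
Second, it applies the empirical Bernstein inequality of Maurer and Pontil~\cite{maurer2009} to that rule.
The second step holds the real difficulty.
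With a single checkpoint and the single multiplier $0$, the theorem is itself that inequality for a bounded visit count.
A proof that cites the inequality has thus only moved the work elsewhere.

That work is spent mostly on the variance.
A Chernoff bound has a parameter that must be fixed in advance, and its best value depends on the true variance.
Maurer and Pontil therefore need a second concentration theorem to pass from the true variance to the observed one.

Our approach is to choose the parameter after seeing the sample.
When the exponential in the Chernoff bound is replaced by a product of linear factors, this choice costs nothing, as Ming et al.~\cite{ming2026} and Zhu and Duchi~\cite{zhu2026} recently showed.
We prove that fact in a few lines from the product rule, and the best parameter then produces the sample variance directly.
The polytope disappears as well, because averaging over the internal randomness of a rule can only lower a second moment.

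This paper makes two contributions.
\begin{itemize}
\item We prove the simultaneous lower bound from first principles. The complete argument is Lemma~\ref{lem:product}, Lemma~\ref{lem:mean} and the proof of Theorem~\ref{thm:lower}. The optimality-gap guarantee follows as Corollary~\ref{cor:ratio}.
\item The same argument proves more. It applies to any class of rules, replaces $\ln(2/\alpha)/(n-1)$ by $\ln(1/\alpha)/n$, and replaces $7/3$ times the range by the sample mean in the lower-order term.
\end{itemize}

\section{Related Work}\label{sec:related}
\paragraph{Lower bounds on optimal costs}
The model, the theorem and its corollary are due to Zhang et al.~\cite{zhang2026}, whose proof is the only earlier one we know.
We keep its outline: apply concentration to a rule that does not depend on the sample, take a union bound over the multipliers, and finish by weak duality.
Bounding a population optimum through a sample optimum is standard in stochastic programming~\cite{mak1999}.
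Wu and Rus~\cite{wu2026} bound optimal stopping costs with Hoeffding's inequality, which does not yield the variance term required here.

\paragraph{Empirical Bernstein inequalities}
Audibert, Munos and Szepesv\'ari~\cite{audibert2009} bound the deviations of the mean and of the variance separately and obtain the constant $3$ in the lower-order term.
Maurer and Pontil~\cite{maurer2009} reach $7/3$.
They combine Bennett's inequality, a fourth-moment inequality and a concentration theorem proved by the entropy method~\cite{maurer2006}.
A later version by Audibert~\cite{audibert2010} also uses two deviation bounds and a fourth-moment inequality.
Waudby-Smith and Ramdas~\cite{waudby2024} avoid the second deviation bound with a supermartingale, but their inequality involves running estimates in place of the sample variance.

\paragraph{Products optimized in hindsight}
Lemma~\ref{lem:product} is a known result.
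It was conjectured by Wang and Zhao~\cite{wang2003} and by Gaffke~\cite{gaffke2005}.
Ming et al.~\cite{ming2026} prove a stronger statement by showing that normalized elementary symmetric polynomials form a demi-supermartingale and stopping it at a first passage.
Zhu and Duchi~\cite{zhu2026} prove it independently by leave-one-out duality.
Our proof also uses a first passage and leaves one variable out, and we claim priority for neither idea.
It stops the product itself, so it needs no symmetric polynomials and no duality theorem.

Orabona and Jun~\cite{orabona2024} derived an empirical Bernstein inequality from the optimized product, and Lemma~\ref{lem:mean} follows their plan.
Their bound holds uniformly in time and pays a regret term of order $\ln n$, so it does not give the constants of~\cite{zhang2026}.

\section{Problem Formulation}\label{sec:problem}
We use the model and the notation of~\cite{zhang2026}.

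\subsection{Trajectories and stopping rules}
A random query determines visit counts
\[
0<c_0\le\dots\le c_{J-1}\le H
\]
at $J$ checkpoints, where $H$ is a constant.
It also determines a completion time $X$, possibly infinite, and the answer at checkpoint $j$ is wrong if and only if $c_j<X$.
At that checkpoint a rule sees $z_j=(b_j,a_j)$, which consists of a score bucket $b_j\in\{0,\dots,B-1\}$ and a flag $a_j\in\{0,1\}$.

\begin{definition}[Monotone rules~\cite{zhang2026}]\label{def:class}
The class $\Mcl$ consists of the arrays $f_j(b,a)\in[0,1]$ that are nondecreasing in $j$ and $a$, nonincreasing in $b$, and equal to $1$ for $j=J-1$.
Given an independent uniform variable $\xi\in[0,1]$, the rule $f$ stops at $T=\min\{j:f_j(z_j)\ge\xi\}$.
\end{definition}

Dropping the constant last layer identifies $\Mcl$ with the set called $P$ in~\cite{zhang2026}.
A rule has cost $C(f)=\E[c_T]$ and risk $R(f)=\Prob(c_T<X)$, and the quantity to be bounded is
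\[
\OPT_Z(\varepsilon)=\inf\{C(f):f\in\Mcl,\ R(f)\le\varepsilon\},
\]
with $\inf\emptyset=+\infty$.

\subsection{Samples and empirical moments}
CAL and EVAL are independent samples of $n_{\rm cal}$ and $n$ i.i.d.\ queries.
Everything fitted on other data is regarded as fixed.
For a multiplier $\lambda\ge0$, a rule $f$ and the $i$-th EVAL query, average over $\xi$ alone to obtain
\begin{align*}
W_i^\lambda(f)&=\E_\xi\big[c_T+\lambda\mathbf 1\{c_T<X\}\big]\in[0,H+\lambda],\\
Q_i^\lambda(f)&=\E_\xi\big[(c_T+\lambda\mathbf 1\{c_T<X\})^2\big].
\end{align*}
Write $\widehat W^\lambda$ and $\widehat Q^\lambda$ for their means over $i$, and put $\widehat V^\lambda=\widehat Q^\lambda-(\widehat W^\lambda)^2$.
Since $(W_i^\lambda)^2\le Q_i^\lambda$, every rule satisfies
\begin{equation}\label{eq:jensen}
\frac1n\sum_{i=1}^n\big(W_i^\lambda(f)-\widehat W^\lambda(f)\big)^2\le\widehat V^\lambda(f).
\end{equation}

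\section{Concentration from the Product Rule}\label{sec:conc}

\subsection{Maximum of a product}
The product below has mean one at each fixed $t$, so Markov's inequality controls it there.
The first lemma says that its maximum over $t$ obeys the same bound.

\begin{lemma}[Optimized product~\cite{ming2026,zhu2026}]\label{lem:product}
Let $D_1,\dots,D_n\ge-1$ be independent with mean zero, and let $\Pi(t)=\prod_{i}(1+tD_i)$.
For every $\alpha\in(0,1)$,
\[
\Prob\Big(\max_{0\le t\le1}\Pi(t)\ge1/\alpha\Big)\le\alpha .
\]
\end{lemma}

\noindent\emph{Proof.}
Let $\Pi_i$ be the product with its $i$-th factor removed.
All these products are nonnegative on $[0,1]$.
Let $\tau$ be the first $t\in[0,1]$ with $\Pi(t)\ge1/\alpha$, or $1$ if there is none, and define $\tau_i$ from $\Pi_i$ in the same way.

If $D_i\ge0$, then $\Pi\ge\Pi_i$, so $\tau\le\tau_i$.
If $D_i\le0$, then $\Pi\le\Pi_i$, so $\tau\ge\tau_i$.
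In both cases, replacing $\tau$ by $\tau_i$ cannot decrease $D_i\int_0^\tau\Pi_i$.
The product rule $\Pi'=\sum_iD_i\Pi_i$ therefore gives
\[
\Pi(\tau)=1+\sum_iD_i\int_0^{\tau}\Pi_i\ \le\ 1+\sum_iD_i\int_0^{\tau_i}\Pi_i .
\]
The integral $\int_0^{\tau_i}\Pi_i$ lies in $[0,1/\alpha]$ and depends only on the variables other than $D_i$.
Each term of the last sum thus has mean zero, and $\E\,\Pi(\tau)\le1$.
The event in the lemma is $\{\Pi(\tau)\ge1/\alpha\}$, so Markov's inequality finishes the proof.\done

\subsection{From the product to the sample variance}
We may now tune $t$ to the data.
Doing so gives an empirical Bernstein inequality that needs no upper bound on the variables.

\begin{lemma}[Lower bound on a mean]\label{lem:mean}
Let $Y_1,\dots,Y_n\ge0$ be independent with a common finite mean $\mu$, and let $\alpha\in(0,1)$.
Put $\bar Y=\frac1n\sum_iY_i$, $v=\frac1n\sum_i(Y_i-\bar Y)^2$ and $\rho=\ln(1/\alpha)/n$.
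With probability at least $1-\alpha$,
\[
\mu\ \ge\ \bar Y-\sqrt{2\rho v}-\rho\bar Y .
\]
\end{lemma}

\noindent\emph{Proof.}
If $\mu=0$, every $Y_i$ vanishes almost surely and the claim holds.
Otherwise apply Lemma~\ref{lem:product} to $D_i=Y_i/\mu-1$.
At $t=\mu/(\mu+s)$ the $i$-th factor is $(Y_i+s)/(\mu+s)$.
So, with probability at least $1-\alpha$,
\begin{equation}\label{eq:logs}
\frac1n\sum_i\ln(Y_i+s)\le\ln(\mu+s)+\rho\quad\text{for all }s>0.
\end{equation}
Fix such a sample and any $s>0$, and let
\[
h(y)=(\bar Y+s)\ln\frac{y+s}{\bar Y+s}=y-\bar Y-\int_{\bar Y}^{y}\frac{u-\bar Y}{u+s}\,du .
\]
For $y\ge0$ the denominator $u+s$ is at least $s$, so the integral lies between $0$ and $(y-\bar Y)^2/(2s)$.
Using the upper estimate at each $Y_i$, then~\eqref{eq:logs}, and then the lower estimate at $\mu$, we get
\begin{align*}
-\frac{v}{2s}\le\frac1n\sum_ih(Y_i)&\le h(\mu)+\rho(\bar Y+s)\\
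&\le\mu-\bar Y+\rho\bar Y+\rho s .
\end{align*}
The claim follows because $\inf_{s>0}\big(\rho s+v/(2s)\big)=\sqrt{2\rho v}$.\done

\section{The Lower Bound and the Optimality Gap}\label{sec:bounds}

\subsection{One lower bound for all risk levels}
Let $n\ge2$.
Choose, independently of EVAL, multipliers $0\le\lambda_1<\dots<\lambda_K$ and levels $\alpha_k\in(0,1)$ that sum to $\alpha_L$.
Zhang et al.\ minimize the objective
\[
\Phi_k(f)=\widehat W^{\lambda_k}(f)-\eta_k\sqrt{\widehat V^{\lambda_k}(f)}-\zeta_k,
\]
where
\[
\eta_k=\sqrt{\frac{2\ln(2/\alpha_k)}{n-1}},\qquad
\zeta_k=\frac{7(H+\lambda_k)\ln(2/\alpha_k)}{3(n-1)}.
\]
With $\rho_k=\ln(1/\alpha_k)/n$, Lemma~\ref{lem:mean} suggests instead
\[
\Psi_k(f)=\widehat W^{\lambda_k}(f)-\sqrt{2\rho_k\widehat V^{\lambda_k}(f)}-\rho_k\widehat W^{\lambda_k}(f).
\]
We have $\sqrt{2\rho_k}\le\eta_k$ and $\rho_k\widehat W^{\lambda_k}\le\rho_k(H+\lambda_k)\le\zeta_k$, so $\Phi_k\le\Psi_k$.
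The statement for $\Phi_k$ below is~\cite[Thm.~4]{zhang2026}.

\begin{theorem}[Simultaneous lower bound]\label{thm:lower}
Let each $\ell_k$ be at most $\inf_{f\in\Mcl}\Psi_k(f)$.
In particular, any $\ell_k\le\inf_{f\in\Mcl}\Phi_k(f)$ is allowed.
With probability at least $1-\alpha_L$, every $\varepsilon\in[0,1]$ satisfies
\[
\OPT_Z(\varepsilon)\ge L(\varepsilon):=\max\Big\{0,\ \max_k(\ell_k-\lambda_k\varepsilon)\Big\}.
\]
\end{theorem}

\noindent\emph{Proof.}
Fix $k$ and a rule $f$.
The variables $W_i^{\lambda_k}(f)$ are independent and nonnegative, with mean $C(f)+\lambda_kR(f)$.
By Lemma~\ref{lem:mean} and~\eqref{eq:jensen}, the event
\begin{equation}\label{eq:fixed}
\Psi_k(f)\le C(f)+\lambda_kR(f)
\end{equation}
has probability at least $1-\alpha_k$.

Let $g_k$ be the infimum of $C+\lambda_kR$ over $\Mcl$, and fix a sequence of rules along which $C+\lambda_kR$ tends to $g_k$.
Any events $A_r$ satisfy $\Prob(\limsup A_r)\ge\limsup\Prob(A_r)$.
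Hence, with probability at least $1-\alpha_k$, infinitely many rules of the sequence satisfy~\eqref{eq:fixed}, and then $\ell_k\le g_k$.

By a union bound, $\ell_k\le g_k$ holds for all $k$ with probability at least $1-\alpha_L$.
On this event, for every $\varepsilon$, every rule with $R(f)\le\varepsilon$ and every $k$,
\[
C(f)\ge g_k-\lambda_kR(f)\ge\ell_k-\lambda_k\varepsilon .
\]
Costs are nonnegative, so $\OPT_Z(\varepsilon)\ge L(\varepsilon)$.\done

\subsection{The gap of a calibrated rule}
It remains to bound the risk and the cost of the rule that is deployed.
As in~\cite{zhang2026}, it is chosen by fixed-sequence testing~\cite{angelopoulos2025}.
To calibrate a finite sequence of rules for risk $\varepsilon$ at level $\delta'$, test them in order.
A rule with $S$ failures on CAL passes if $G(S)\le\delta'$, where $G$ is the distribution function of $\mathrm{Bin}(n_{\rm cal},\varepsilon)$.
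Testing ends at the first rule that does not pass, and the last rule that passed, if any, is returned.

\begin{corollary}[Optimality-gap bound]\label{cor:ratio}
Fix risk levels $\varepsilon_1,\dots,\varepsilon_M$, error levels $\delta,\alpha_U\in(0,1)$ and $F$ sequences of rules independently of CAL and EVAL.
For each $m$, calibrate all sequences for risk $\varepsilon_m$ at level $\delta/(FM)$, and pick a returned rule $\hat f_m$, if there is one, without reading EVAL.
Let $\bar C_m$ and $v_m$ be the mean and the variance, with divisor $n$, of the costs $W_i^0(\hat f_m)$.
Put $\rho=\ln(M/\alpha_U)/n$ and take any
\begin{equation}\label{eq:upper}
U_m\ge\bar C_m+\sqrt{2\rho v_m}+\rho(H-\bar C_m).
\end{equation}
With probability at least $1-\alpha_L-\alpha_U-\delta$, every $m$ for which $\hat f_m$ exists and $L(\varepsilon_m)>0$ satisfies
\[
R(\hat f_m)\le\varepsilon_m,\qquad
\frac{C(\hat f_m)}{\OPT_Z(\varepsilon_m)}\le\frac{U_m}{L(\varepsilon_m)} .
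\]
\end{corollary}

\noindent\emph{Proof.}
The risk bound is the usual argument of~\cite{angelopoulos2025}.
A sequence can return a rule of risk above $\varepsilon_m$ only if its first such rule passes.
The failure count of that rule is stochastically larger than $S_0\sim\mathrm{Bin}(n_{\rm cal},\varepsilon_m)$.
It therefore passes with probability at most $\Prob(G(S_0)\le\delta')\le\delta'$, where $\delta'=\delta/(FM)$.

For the cost, condition on $\hat f_m$ and apply Lemma~\ref{lem:mean} to $Y_i=H-W_i^0(\hat f_m)$.
This gives $C(\hat f_m)\le U_m$ except with probability $\alpha_U/M$.
Outside these $FM+M$ failure events and that of Theorem~\ref{thm:lower}, both conclusions hold.\done

The upper bound used in~\cite{zhang2026} is that of Maurer and Pontil,
\[
U_m=\bar C_m+\sqrt{\frac{2v_m\ln(2M/\alpha_U)}{n-1}}+\frac{7H\ln(2M/\alpha_U)}{3(n-1)} .
\]
It satisfies~\eqref{eq:upper} term by term, so Corollary~\ref{cor:ratio} contains~\cite[Cor.~1]{zhang2026}.

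\section{Comparison with the Original Proof}\label{sec:compare}

\begin{table*}[t]
\centering
\caption{What the two proofs of the simultaneous lower bound need once their citations are unfolded.}
\label{tab:compare}
\footnotesize
\begin{tabular}{@{}lll@{}}
\toprule
Step & Proof in~\cite{zhang2026} & This paper\\
\midrule
Randomized rules & Affine form of cost and risk~\cite[Prop.~1]{zhang2026} & $W_i^2\le Q_i$\\
 & Integral vertices of the order polytope~\cite[Thm.~1(a)]{zhang2026} & \\
\addlinespace[2pt]
Deviation of the mean & Bennett's inequality & Product rule and Markov (Lemma~\ref{lem:product})\\
\addlinespace[2pt]
Deviation of the variance & Concentration of self-bounding functions~\cite[Thm.~13]{maurer2006} & Not needed\\
 & Fourth-moment inequality~\cite[Lem.~8]{maurer2009} & \\
 & Confidence bound for the standard deviation~\cite[Thm.~10]{maurer2009} & \\
\addlinespace[2pt]
Empirical bound & Combination of the two deviations~\cite[Thm.~11]{maurer2009} & Expansion of the logarithm (Lemma~\ref{lem:mean})\\
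\addlinespace[2pt]
All risk levels & Union bound and weak duality & The same\\
\bottomrule
\end{tabular}
\end{table*}

\paragraph{Ingredients}
\key{The variance estimate and the polytope are removed altogether.}
Table~\ref{tab:compare} lists the steps of both proofs.
Lemmas~\ref{lem:product} and~\ref{lem:mean} together are about as long as a standard proof of Bennett's inequality, which is only one input of the original argument.
The two savings are independent, since~\eqref{eq:jensen} would remove the polytope from the original proof too.

\paragraph{Scope}
\key{The validity of the bound does not depend on monotonicity.}
No step used the order constraints of Definition~\ref{def:class}, so Theorem~\ref{thm:lower} holds for any nonempty class of rules fixed before EVAL is drawn.
Structure still matters for other purposes.
The staircase and chain theorems of~\cite{zhang2026}, which we neither use nor reprove, supply good candidate rules, and the affine form makes $\ell_k$ computable.
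For a very rich class, a valid bound may also lie far below the optimum~\cite{wu2026}.

\paragraph{Constants}
\key{Both error terms become smaller.}
The experiments of~\cite{zhang2026} take $n=120{,}000$ and $\alpha_k=0.05/9$.
At these values the variance term of $\Psi_k$ is about 6\% smaller than that of $\Phi_k$.
The last term falls from about $1.14\cdot10^{-4}(H+\lambda_k)$ to about $0.43\cdot10^{-4}\,\widehat W^{\lambda_k}$.
These figures come from the formulas, and we have not rerun the experiments.

\section{Conclusion}
The simultaneous lower bound of Zhang et al.\ follows from elementary calculus, Markov's inequality and weak duality.
Stopping a product at its first passage lets its parameter be tuned on the sample, so the true variance never has to be estimated.
A second-moment comparison handles randomized rules without any geometry of the class.
The resulting proof covers the original theorem and its optimality-gap corollary in full, with smaller constants.

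\end{document}
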